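# The Limits of Node-Specific Degree Priors for Network Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a network on $p$ nodes from a sample that contains each edge independently with known probability $\rho<1$, when all node degrees are known exactly and nothing else is assumed. For every degree sequence, we show that the minimax expected number $R$ of misclassified pairs satisfies
$$\max\{\Phi-C\sqrt{p\Phi},\ c(1-\rho)^2\Phi\}\le R\le\Phi,$$
where $\Phi$ is the value of an explicit linear program and $c,C>0$ are absolute constants. The upper bound is attained by adding to the sample a threshold graph chosen without looking at it. For fixed $\rho\in(0,1)$, an estimator that is given no degrees, and is not known to be efficient, makes only $O(p+\sqrt{pR})$ more errors. Examples show that these remainders have the right order. The constant-factor bound rests on a stability theorem: of any two graphs with equal degrees at edit distance $D$, one has $\Omega(D)$ disjoint switches.

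## 1 Introduction

A method that predicts missing links needs side information, which is usually of two kinds. The first is global structure, such as low rank [13]. The second concerns individual nodes. Tang, Tu, Wang and Xu [16] estimate the degree of each node from the observed edges, build a penalty from these estimates, and prove an upper bound on the recovery error.

This paper asks how far the second kind of information can go. We give the estimator the true degree of every node, which is the most that learning degrees could supply, and let it use any algorithm. The answer must depend on the degree sequence, since some sequences determine the network and others say almost nothing about it.

We determine the minimax error for every sequence. It is found up to a constant factor at each fixed sampling rate, and with the leading constant whenever it is much larger than $p$. We also determine how much can be lost by not knowing the degrees. The lower bounds concern degree information alone, and do not rule out gains from low rank.

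Section 2 states the results and proves the stability theorem. Section 3 gives the estimators, Section 4 reviews related work, and Section 5 treats examples. Section 6 concludes, and Section 7 proves the lower bounds.

**Notations.** Graphs are simple, have vertex set $[p]$, and are identified with their edge sets or indicator vectors. For a graphical sequence $\mathbf d$, let $\mathcal G(\mathbf d)$ be the set of its realizations, and put
$$m=\tfrac12\sum_i d_i,\qquad D(\mathbf d)=\max_{G,G'\in\mathcal G(\mathbf d)}|G\triangle G'|.$$
Let $\mathcal P(\mathbf d)$ be the polytope of *fractional realizations*, that is, vectors $P\in[0,1]^{\binom{[p]}2}$ with $\sum_{j\ne i}P_{ij}=d_i$ for all $i$.

The sample $\Omega$ contains each edge of the true graph independently with probability $\rho\in[0,1)$. We write
$$\epsilon=1-\rho,\qquad \kappa=\frac{\epsilon}{1+\epsilon},\qquad \theta=1-\kappa .$$
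Estimators know $\rho$ and may be randomized. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_\rho,C_\rho$ may depend on $\rho$.

## 2 Network Inference with Exact Node Degrees

### 2.1 Networks that share a degree sequence

A *switch* of $G$ consists of four pairs $uv,vw,wx,xu$ on four distinct vertices that are alternately edges and non-edges. Flipping these pairs preserves all degrees. Let $\nu(G)$ be the largest number of switches of $G$ with no pair in common. The graphs with $\nu(G)=0$ are the *threshold graphs*. They include every graph of the form $\{ij:y_i+y_j<t\}$.

**Theorem 1.** *For any graphs $G,G'$ on $[p]$,*
$$|G\triangle G'|\le 6400\big(\nu(G)+\nu(G')\big)+800\,\|\deg G-\deg G'\|_1 .$$

*Proof.* Let $\Delta$ be the adjacency matrix of $G$ minus that of $G'$. Let $h(v)$ be the number of nonzero entries in row $v$, and $\delta_v$ the row sum. Write $\operatorname{dist}(u,w)$ for the Hamming distance between rows $u$ and $w$.

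Take a largest family of disjoint switches in each graph, and let $F$ be the set of all pairs used. Every switch of either graph meets $F$. Put $f(v)=\deg_F(v)+|\delta_v|$, so that
$$\sum_v f(v)\le 8(\nu(G)+\nu(G'))+\|\delta\|_1.\tag{1}$$
Call $w$ a *positive* or *negative neighbor* of $v$ if $vw\notin F$ and $\Delta_{vw}=1$ or $-1$, respectively. Each $v$ has at least $h(v)/2-f(v)$ neighbors of each sign.

**Neighbors of opposite signs have similar rows.** Let $u$ be a positive and $w$ a negative neighbor of $v$. Among the vertices $x\notin\{u,w\}$, let $n_+$ count those with $\Delta_{ux}>\Delta_{wx}$, and $n_-$ those with $\Delta_{ux}<\Delta_{wx}$.

In the latter case $G_{ux}<G_{wx}$ or $G'_{ux}>G'_{wx}$. Then $uv,vw,wx,xu$ is a switch of $G$ or $G'$, so $ux$ or $wx$ lies in $F$. Hence $n_-\le\deg_F(u)+\deg_F(w)$.

The differences $\Delta_{ux}-\Delta_{wx}$ over $x\notin\{u,w\}$ sum to $\delta_u-\delta_w$, and $x=v$ contributes $2$. Thus
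$$n_++1\le 2n_-+|\delta_u|+|\delta_w|.$$
In particular $f(u)+f(w)\ge1$, and
$$\operatorname{dist}(u,w)\le n_++n_-+2\le 4(f(u)+f(w)).$$
Let $W_0=\{v:h(v)>0,\ f(v)\le h(v)/68\}$. If $u,w\in W_0$, then, using $h(w)\le h(u)+\operatorname{dist}(u,w)$ for the second inequality,
$$\operatorname{dist}(u,w)\le\frac{h(u)+h(w)}{17},\qquad \operatorname{dist}(u,w)\le\frac{h(u)}8.\tag{2}$$
The same holds with $u$ and $w$ interchanged.

For $j=0,1$, let $W_{j+1}$ consist of those $v\in W_0$ that have at least $h(v)/4$ neighbors of each sign in $W_j$.

**The set $W_2$ is empty.** Suppose $u\in W_2$, and let $B^+,B^-$ be its positive and negative neighbors in $W_1$. Choose $v\in B^+\cup B^-$ with $h(v)$ largest. Let $A$ be the set of neighbors of $v$ in $W_0$ whose sign is opposite to that of $u$. Then $|A|\ge h(v)/4$.

By (2), each row $a\in A$ differs from row $u$ in at most $h(u)/8$ places. So the numbers $n(b)=|\{a\in A:\Delta_{ab}\ne\Delta_{ub}\}|$ sum to at most $|A|h(u)/8$. As $|B^\pm|\ge h(u)/4$, there are $b^\pm\in B^\pm$ with $n(b^+)+n(b^-)\le|A|/2$.

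Consequently $\Delta_{ab^+}=1$ and $\Delta_{ab^-}=-1$ for at least half of the vertices $a\in A$. This gives $\operatorname{dist}(b^+,b^-)\ge h(v)/8$. But (2) gives $\operatorname{dist}(b^+,b^-)\le 2h(v)/17$, a contradiction.

**Counting the edges.** Put $V_j=\sum_{v\notin W_j}h(v)$. Then $V_0\le68\sum_v f(v)$. A vertex $v\in W_0\setminus W_{j+1}$ has at least $(\frac12-\frac1{68}-\frac14)h(v)=\frac4{17}h(v)$ neighbors outside $W_j$. Hence $V_{j+1}\le V_0+\frac{17}4V_j$, and
$$2|G\triangle G'|=V_2\le\tfrac{373}{16}V_0\le1600\sum_v f(v).$$
Now apply (1). ∎

In particular, every graphical sequence has a realization with at least $D(\mathbf d)/12800$ disjoint switches, and these can be flipped independently.

### 2.2 Recovery error bound

Define the minimax error and a linear program by
$$R(\mathbf d,\rho)=\min_{\hat G}\max_{G\in\mathcal G(\mathbf d)}\mathbb E|\hat G(\Omega)\triangle G|,\qquad \Phi(\mathbf d,\rho)=\max_{P\in\mathcal P(\mathbf d)}\sum_e\min\{\epsilon P_e,\,1-P_e\}.$$
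If a pair is an edge with probability $P_e$, then it is an unobserved edge with probability $\epsilon P_e$ and a non-edge with probability $1-P_e$. So $\Phi$ is the error an adversary could force with independent edges, if the degrees had to be right only in expectation. The main difficulty is to make them exactly right.

**Theorem 2.** *For every graphical sequence $\mathbf d$ and every $\rho\in[0,1)$:*

*(a)* $\ \Phi-C\sqrt{p\Phi}\le R\le\Phi$;

*(b)* $\ \epsilon^2D/6400\le R\le\Phi\le3D$.

Part (a) gives $R/\Phi\to1$ whenever $\Phi/p\to\infty$, uniformly in $\rho$. Part (b) has no additive loss, so it also covers sequences that nearly determine the network. Outputting an arbitrary realization makes at most $D$ errors without any sample. Thus, for every degree sequence, observing a fixed fraction of the edges improves the worst-case error by at most a constant factor.

**Consequences for the prior of [16].** That prior is
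$$S(X)=\sum_{i,j}\left(\frac{\log(j+1)}{\log(\hat d_i+1)}\right)^{\alpha}X_{i,[j]},$$
where $\alpha>0$, $\hat d_i\geq 1$ is an estimated degree, and $X_{i,[j]}$ is the $j$th largest off-diagonal entry of row $i$. The true network $G$ is obtained by thresholding, at a level $q\in(0,1)$, a symmetric matrix $X$ with entries in $[0,1]$, $S(X)\le r$ and $\|X\|_*\le t$.

Let $\beta>q$ be the smallest entry of $X$ on an edge. If $G'$ has the same degrees as $G$, then
$$S(\beta G')=S(\beta G)\le r,\qquad \|\beta G'\|_*\le\sqrt{2pm}.$$
So when $t\ge\sqrt{2pm}$, every realization is admissible. No guarantee based on the degree constraint alone can then be below $R$, whatever the estimates $\hat d_i$ and the algorithm.

The degree term in Theorem 2 of [16] is $r\log_2^\alpha(\hat d_{\max}+1)$. Since $S(X)\le r$, this term is always at least $2qm$. Theorem 2 above replaces it by $\Phi\le\epsilon m$, which can be as small as zero.

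### 2.3 Inference without the degrees

**Theorem 3.** *Fix $\rho\in(0,1)$, and let $\hat T$ minimize*
$$|T\setminus\Omega|+\frac{2\epsilon}{\rho}|\Omega\setminus T|\tag{3}$$
*over all threshold graphs $T$. For every graph $G$, with $R=R(\deg G,\rho)$,*
$$\mathbb E|(\Omega\cup\hat T)\triangle G|\le R+C_\rho\big(p+\sqrt{pR}\big).$$

Section 5.2 shows that no estimator without the degrees has a smaller order of remainder.

## 3 Estimators and Optimization

For a fixed graph $T$, the expected error of $\Omega\cup T$ is
$$L(T)=\epsilon|G\setminus T|+|T\setminus G|.$$

### 3.1 Known degrees

We prove $R\le\Phi$. Put
$$\psi(z)=\max_{0\le x\le1}\big(\min\{\epsilon x,1-x\}-zx\big)=\max\{0,\ \kappa-\theta z,\ -z\}.$$
By linear programming duality,
$$\Phi=\min_{y\in\mathbb R^p}\Big(\sum_i y_id_i+\sum_{i<j}\psi(y_i+y_j)\Big).$$
Take an optimal $y$ and write $z_{ij}=y_i+y_j$. Draw $\tau$ uniformly from $(0,1)$, and let $T$ be the threshold graph $\{e:\kappa-\theta z_e>\tau\}$.

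A non-edge $e$ contributes $\Pr(e\in T)\le\psi(z_e)$ to $\mathbb EL(T)$. An edge contributes
$$\epsilon\Pr(e\notin T)\le\max\{0,\kappa(1+z_e)\}\le z_e+\psi(z_e).$$
Since $\sum_{e\in G}z_e=\sum_iy_id_i$, we obtain
$$\mathbb EL(T)\le\Phi\qquad\text{for every }G\in\mathcal G(\mathbf d).\tag{4}$$
This estimator runs in polynomial time for rational $\rho$.

### 3.2 Unknown degrees

*Proof of Theorem 3.* Put $Z_T=|(G\setminus\Omega)\setminus T|-\epsilon|G\setminus T|$ and $\gamma=(2-\rho)/\rho\ge1$. The error of $\Omega\cup T$ is $L(T)+Z_T$. Direct expansion shows that (3) equals
$$|G\setminus\Omega|+L(T)-\gamma Z_T.$$

By Hoeffding's inequality, $Z$ has sub-Gaussian increments for the metric $|T\triangle T'|^{1/2}$, and $Z_G=0$. Consider the threshold graphs with $|T\triangle G|\le K$. Their degree vectors lie in an $\ell_1$ ball of radius $2K$. By Theorem 1, a $u$-separated family of these graphs has degree vectors that are $u^2/800$-separated in $\ell_1$. By volume, such a family has at most $(1+3200K/u^2)^p$ members.

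Dudley's inequality [17, Theorem 8.1.6] bounds the oscillation of a process with sub-Gaussian increments by
$$C\Big(\int_0^\infty\sqrt{\ln\mathcal N(u)}\,du+x\cdot\mathrm{diam}\Big)$$
with probability at least $1-2e^{-x^2}$, where $\mathcal N$ is the covering number. Applied to these graphs together with $G$, it gives $\max|Z_T|\le C\sqrt K(\sqrt p+x)$.

Replace $x$ by $x+\sqrt p$ and take a union bound over $K=1,\dots,p^2$. We obtain a random variable $W$ with $\mathbb EW^2\le Cp$ such that $|Z_T|\le W|T\triangle G|^{1/2}$ for all threshold graphs $T$. Since $L(T)\ge\epsilon|T\triangle G|$,
$$\gamma|Z_T|\le w\sqrt{L(T)},\qquad w=\gamma W/\sqrt\epsilon .$$

By (4), some threshold graph has $L(T)\le\Phi$. The choice of $\hat T$ therefore gives
$$L(\hat T)-w\sqrt{L(\hat T)}\le\Phi+w\sqrt\Phi,$$
so $\sqrt{L(\hat T)}\le\sqrt\Phi+w$. The error is at most $(\sqrt\Phi+2w)^2$, and its mean is at most $(\sqrt\Phi+C_\rho\sqrt p)^2$. Finally, Theorem 2(a) gives $\sqrt\Phi\le\sqrt R+C\sqrt p$. ∎

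## 4 Related Work

The sampling model is that of Hsieh, Natarajan and Dhillon [13] and of [16], both of which prove upper bounds. Minimax rates for link prediction are known in other models, such as graphons [10]. We know of no earlier minimax result for an arbitrary prescribed degree sequence.

The duality in Section 3.1 is an instance of minimax classification under moment constraints [9, 11]. The function $\psi$ is a weighted form of the double hinge loss of du Plessis, Niu and Sugiyama [8], and (3) uses the standard unbiased risk estimate for positive-unlabeled data. Our contribution is the matching lower bounds and the sharp remainder.

The closest work on $D$ is in discrete tomography. Van Dalen [6] considers binary matrices with given line sums, $N$ ones and a non-uniqueness parameter $a\geq 1$. She shows that the largest distance between two solutions lies between $2a+2$ and $4a\sqrt{2N}$. Such matrices correspond to split graphs, so Theorem 2(b) at $\rho=0$ determines this distance within an absolute constant factor for all line sums.

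Babu, Jacob, Krithika and Rajendraprasad [2] bound the feedback arc set of a bipartite tournament linearly by its number of disjoint 4-cycles. This is a bipartite relative of Theorem 1, without the comparison of degrees. The threshold case of Theorem 1 is analogous to the Diaconis–Graham inequality [7].

Barvinok [4] used lower bounds on counts to compare a random matrix with given line sums to a product distribution. Lemma 2 follows that idea, using an inequality of Gurvits [12, 5]. We add an anticoncentration bound that cancels the logarithmic terms. The use of Olson's theorem [15] to find subgraphs with divisible degrees is due to Alon, Friedland and Kalai [1]. Theorem 1's graphs without switches are treated at length in [14].

## 5 Examples

### 5.1 Sparse networks

Theorem 2(a) says little when the average degree is bounded, as in the biological networks of [16]. The following bound gives the leading constant for many such sequences.

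**Proposition 4.** *For every graphical $\mathbf d$ and all integers $K\ge1$, $k\ge2$,*
$$\epsilon m\ \ge\ R\ \ge\ \epsilon(1-\rho^{k-1})\Big(m-\sum_{d_i>K}d_i-2k^2K^2\Big).$$

*Proof.* Returning $\Omega$ gives the upper bound. For the lower bound, fix a realization and work among its vertices of degree at most $K$. A *block* consists of $k$ vertex-disjoint edges $a_ib_i$ such that $a_ib_j$ is a non-edge for $i\ne j$. It occupies all $k^2$ pairs $a_ib_j$. Take a maximal family of blocks occupying disjoint sets of pairs.

Each vertex is in at most $kK$ pairs that are edges or occupied. Hence each edge meets, or is joined by such a pair to, at most $2kK^2$ edges, itself included. If more than $2k^2K^2$ edges were left over, greedy selection would give another block.

Now replace the matching in each block, independently, by a uniformly random perfect matching between the $a_i$ and the $b_i$. If $j\ge2$ edges of a block are unobserved, then $j^2$ pairs each have posterior probability $1/j$, and any estimator makes at least $j$ expected errors there. So each block costs at least $\epsilon k(1-\rho^{k-1})$. ∎

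Suppose that $\rho$ is fixed, $m\to\infty$, and $\sum_{d_i>K}d_i=o(m)$ for some $K=o(\sqrt m)$. Letting $k$ grow slowly gives $R=(1-o(1))\epsilon m$. For such sequences, predicting no new edge is asymptotically minimax even with exact degrees.

### 5.2 Sharpness

Let $1\le k\le p/2$. Consider graphs in which a set $A$ of $k$ vertices is a clique and its complement $I$ is independent. The identity $\sum_Ad_i-\sum_Id_i=k(k-1)$ forces the same structure on every realization, fractional or not.

For $i\in I$, an estimator with the degrees knows both the number $M_i$ of unobserved edges at $i$ and the number $n_i=k-d_i$ of non-edges to $A$. By adding all or none of the unobserved pairs from $i$ to $A$, it achieves
$$R\le\sum_{i\in I}\mathbb E\min\{M_i,n_i\}=\frac12\sum_{i\in I}\mathbb E\big(M_i+n_i-|M_i-n_i|\big).\tag{5}$$

**The remainder in Theorem 2(a).** Let $\rho=1/2$, let $3$ divide $k$ and $p$, and join $A$ to $I$ by a biregular graph of density $2/3$. Then $\Phi=k(p-k)/3$. Also $M_i\sim\mathrm{Bin}(2k/3,1/2)$ has mean $n_i$. By (5),
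$$R\le\Phi-cp\sqrt k\le\Phi-c\sqrt{p\Phi}.$$

**The remainder in Theorem 3.** Fix $\rho\in(0,1)$, and include each pair between $A$ and $I$ independently with probability $\theta$. Each such pair is an unobserved edge with probability $\kappa$ and a non-edge with probability $\kappa$. Any estimator without the degrees therefore has average error at least $\kappa k(p-k)$.

Here $M_i-n_i$ is a sum of $k$ independent symmetric variables, so $\mathbb E|M_i-n_i|\ge c_\rho\sqrt k$. By (5), the average of $R(\deg G,\rho)$ is at most $\kappa k(p-k)-c_\rho p\sqrt k$. Thus, for every estimator without the degrees, some $G$ has $R\le kp$ and expected error at least
$$R+c_\rho p\sqrt k\ \ge\ R+\tfrac12c_\rho\big(p+\sqrt{pR}\big).$$

**The factor $\epsilon^2$ in Theorem 2(b).** The sequence $(2,2,1,1)$ has two realizations, which differ by a switch. It has $D=4$ and $R=2\epsilon^2$.

## 6 Conclusion

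One linear program governs the worst-case value of a node-specific degree prior. At a fixed sampling rate in $(0,1)$, exact degrees save only $O(p+\sqrt{pR})$ errors over an estimator that has none, and this order is attained. We have not optimized the absolute constants. We also leave open whether the guarantee of Theorem 3 can be achieved in polynomial time.

## 7 Proof of Theorem 2

**Problem setting.** Section 3.1 proved $R\le\Phi$. For the lower bounds we construct distributions on $\mathcal G(\mathbf d)$. If a pair has posterior probability $q$ of being an edge, every estimator errs on it with conditional probability at least $\min\{q,1-q\}$.

The first lemma is standard (see [3]), and we include its proof.

**Lemma 1.** *Let $\Lambda$ be a set of pairs, and $b$ an integer vector with even sum. At an extreme point of $\{x\in[0,1]^\Lambda:\deg x=b\}$, the fractional entries equal $1/2$ and form an even number of vertex-disjoint odd cycles.*

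*Proof.* The incidence vectors of the fractional pairs are linearly independent. So each component they form has at most as many edges as vertices. As $b$ is integral, no vertex meets exactly one fractional pair. Each component is therefore a cycle, which is odd by independence. Consecutive values sum to $1$, so all equal $1/2$. The number of cycles is even because $\sum_ex_e$ is an integer. ∎

**Rounding.** Suppose the fractional entries of a fractional realization have this form. Pair up the cycles and choose a root on each. Call the pair joining two partner roots a *bridge*. It has a value $\beta\in\{0,1\}$.

Change the bridge to $1-\beta$. Round both cycles alternately, giving the value $\beta$ to the two cycle edges at each root. All degrees are preserved, so doing this for every bridge yields a realization.

### 7.1 Proof of part (b)

By Theorem 1, some realization has $\nu\ge D/12800$ disjoint switches. Flip each independently with probability $1/2$. With probability $\epsilon^2$, neither edge of a given switch is observed, and its four pairs then have posterior probability $1/2$. Hence
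$$R\ge2\epsilon^2\nu\ge\epsilon^2D/6400.$$

To prove $\Phi\le3D$, let $x$ be an extreme point of $\mathcal P(\mathbf d)$ whose cycles have total length $\ell$. There are at most $\ell/6$ bridges, so rounding moves $x$ by at most $\ell/2+\ell/6$ in $\ell_1$.

Round a second time, moving each root as far around its cycle as possible. The old and new roots cut a cycle into two arcs, each containing at least a third of its edges. The two roundings agree on one arc and disagree on the other. Thus $\ell/3\le D$, and $x$ is within $2D$ of a realization.

Fix $G_0\in\mathcal G(\mathbf d)$. Every extreme point, and hence every $P\in\mathcal P(\mathbf d)$, is within $3D$ of $G_0$. Since $\min\{\epsilon P_e,1-P_e\}\le|P_e-(G_0)_e|$, we get $\Phi\le3D$. ∎

### 7.2 Exact degrees reveal little about individual pairs

In the next lemma, $N$ plays the role of the non-edges and $U$ that of the unobserved pairs.

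**Lemma 2.** *Let $0<\epsilon\le1$ and $\kappa=\epsilon/(1+\epsilon)$. Let $B$ be a simple bipartite graph on $n$ vertices for which all $f_v=\kappa\deg_B(v)$ are integers. Then the set $\mathcal A$ of subgraphs with degrees $(f_v)$ is nonempty.*

*Choose $N$ uniformly from $\mathcal A$, and form $U$ by adding to $N$ each other edge of $B$ independently with probability $\epsilon$. Fix $S\subseteq B$ with $|S|\le n$, and put $q_e=\Pr(e\in N\mid U,N\cap S)$. Then*
$$\mathbb E\sum_{e\in U}\min\{q_e,1-q_e\}\ge\kappa|B|-C\sqrt{n\kappa|B|}.$$

*Proof.* Let $\mu$ be the law of $(N,U)$ when $N$ instead contains each edge independently with probability $\kappa$. The law $\pi$ in the statement is $\mu$ conditioned on $N\in\mathcal A$.

**A lower bound on $\mu(\mathcal A)$.** Gurvits's inequality, in the form of [5, Theorem 1.4], states that a graph with degrees $g_v$ has at least
$$\prod_v\binom{g_v}{r_v}\Big(\frac{r_v}{g_v}\Big)^{r_v}\Big(1-\frac{r_v}{g_v}\Big)^{g_v-r_v}\cdot\inf_{x>0}\frac{\prod_{uv}(x_u+x_v)}{\prod_vx_v^{r_v}}$$
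orientations with in-degrees $r_v$. Discard the isolated vertices of $B$. Encode $N$ by orienting its edges to the left and all other edges to the right. The inequality
$$x_u+x_v\ge(x_u/\kappa)^\kappa\,(x_v/(1-\kappa))^{1-\kappa}$$
bounds the infimum below by $(\kappa^\kappa(1-\kappa)^{1-\kappa})^{-|B|}$. This is the reciprocal of the $\mu$-probability of each member of $\mathcal A$. Hence
$$\mu(\mathcal A)\ge\prod_v\Pr\big(\mathrm{Bin}(\deg_Bv,\kappa)=f_v\big)\ge\prod_v\frac{c}{\sqrt{1+f_v}}.\tag{6}$$
The last step uses Chebyshev's inequality and the fact that $f_v$ is the mode. In particular $\mathcal A\neq\emptyset$.

**An upper bound for any product measure.** Let $\mu_q$ include the edges independently with probabilities $q_e$. Put $w_e=q_e(1-q_e)$ and $\sigma_v^2=\sum_{e\ni v}w_e$. We claim that
$$\ln\mu_q(\mathcal A)\le Cn-\tfrac12\sum_v\ln(1+\sigma_v^2).\tag{7}$$

A sum of independent Bernoulli variables with variance $\tau$ has all atoms at most $C/\sqrt{1+\tau}$. This follows by Fourier inversion from $|1-q+qe^{is}|\le e^{-q(1-q)(1-\cos s)}$.

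Order the vertices and, for each in turn, expose its edges to later vertices. This gives $\mu_q(\mathcal A)\le\prod_vC/\sqrt{1+\tau_v}$, where $\tau_v$ is the sum of $w_e$ over those edges.

Choose the order using independent uniform labels in $(0,1)$. Given that $v$ has label $1-t$, we have $\tau_v=\sum_{e\ni v}w_eI_e$ with independent Bernoulli$(t)$ variables $I_e$. Summing over the edges at $v$ with $w_e>0$,
$$t\sigma_v^2\,\mathbb E\frac1{1+\tau_v}\le\sum_e tw_e\,\mathbb E\frac1{w_e+\tau_v-w_eI_e}=\Pr(\tau_v>0)\le1.$$
So $\mathbb E(1+\tau_v)^{-1}\le2/(1+t\sigma_v^2)$, and Jensen's inequality gives
$$\mathbb E\ln(1+\tau_v)\ge\ln(1+\sigma_v^2)+\ln(t/2).$$
Integrating over $t$ proves (7).

**Comparing entropies.** Write $\mathsf H$ for entropy under $\pi$, and $\mathsf h$ for binary entropy, both in nats. Since $(1-\kappa)\epsilon=\kappa$, under $\mu$ the set $N$ is a uniformly random subset of $U$, given $U$. The chain rule for relative entropy gives
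$$-\ln\mu(\mathcal A)=\mathrm{KL}(\pi\|\mu)\ge\mathbb E|U|\ln2-\mathsf H(N\mid U).$$

Put $Y=(U,N\cap S)$, so that $\mathsf H(N\mid U)\le\mathsf H(N\mid Y)+n\ln2$. The posterior $\pi_Y$ of $N$ is supported on $\mathcal A$ and has marginals $q_e$, which vanish outside $U$. Thus
$$\sum_{e\in U}\mathsf h(q_e)-\mathsf H(\pi_Y)=\mathrm{KL}(\pi_Y\|\mu_q)\ge-\ln\mu_q(\mathcal A).$$
Combining these inequalities with (6) and (7),
$$\mathbb E\sum_{e\in U}\big(\ln2-\mathsf h(q_e)\big)\le Cn+\tfrac12\,\mathbb E\sum_v\ln\frac{1+f_v}{1+\sigma_v^2}.\tag{8}$$

Let $b=\sum_{e\in U}(q_e-\frac12)^2$, and let $b_v$ be the part of this sum at $v$. As $N\subseteq U$,
$$\sigma_v^2+b_v=\deg_U(v)/4\ge f_v/4.$$
Hence $1+f_v\le4(1+\sigma_v^2)(1+b_v)$, and the logarithm in (8) is at most $\ln4+b_v$. By Pinsker's inequality, the left side of (8) is at least $2\mathbb Eb$. Since $\sum_vb_v=2b$, we obtain $2\mathbb Eb\le Cn+\mathbb Eb$, that is, $\mathbb Eb\le Cn$.

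Finally, $\min\{q,1-q\}=\frac12-|q-\frac12|$ and $\mathbb E|U|=2\kappa|B|$. The lemma follows by the Cauchy–Schwarz inequality. ∎

### 7.3 Proof of part (a)

Put $\lambda=\sqrt{\Phi/p}$. We may assume $\lambda\ge4$, since otherwise the bound holds with $C=4$.

**Adjusting the sampling rate.** Choose a power of two $k$ with $\lambda/\kappa\le k<2\lambda/\kappa$. Set
$$\kappa'=\lfloor k\kappa\rfloor/k,\qquad \epsilon'=\kappa'/(1-\kappa').$$
Since $0\le\kappa-\kappa'\le\kappa/\lambda$ and $\kappa\le1/2$, we have $(1-1/\lambda)^2\epsilon\le\epsilon'\le\epsilon$. Therefore $\Phi'=\Phi(\mathbf d,1-\epsilon')$ satisfies
$$\Phi-2\sqrt{p\Phi}\le\Phi'\le\Phi.$$
A sample can always be thinned, so it suffices to bound $R(\mathbf d,1-\epsilon')$ from below.

**Finding the ambiguous pairs.** Take an optimizer for $\Phi'$. Restrict each coordinate to whichever of $[0,1-\kappa']$ and $[1-\kappa',1]$ contains its value. The objective is linear on the resulting polytope, so it has an optimal extreme point $P$.

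There are $p$ degree equations, so at most $p$ entries of $P$ lie outside $\{0,1-\kappa',1\}$. Thus $J=\{e:P_e=1-\kappa'\}$ satisfies
$$\Phi'-p\le\kappa'|J|\le\Phi'.$$

View each pair $i<j$ as an edge from a left copy of $i$ to a right copy of $j$. This makes $J$ a simple bipartite graph on $2p$ vertices.

Olson's theorem [15] states that, for a prime power $k$, any sequence of more than $n(k-1)$ elements of $\mathbb Z_k^n$ has a nonempty subsequence with sum zero. Apply it to incidence vectors with $n=2p$. A maximal subgraph $B\subseteq J$ whose bipartite degrees are all divisible by $k$ then omits at most $2pk$ edges. Since $k\kappa'\le2\lambda$,
$$\Phi-7\sqrt{p\Phi}\le\kappa'|B|\le\Phi.\tag{9}$$

**Building exact realizations.** The restriction of $P$ to the pairs outside $B$ has degrees $d_i-(1-\kappa')\deg_B(i)$, where $\deg_B(i)$ counts both copies of $i$. These are integers. Their sum is even because $k$ divides $|B|$.

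Choose an extreme point $x$ with these degrees on the pairs outside $B$. It has the form in Lemma 1. Fix a pairing of its cycles and their roots, and let $S$ be the set of bridges that lie in $B$. Then $|S|\le p$.

Draw $N$ and $U$ as in Lemma 2, with parameter $\epsilon'$. Extend $x$ to $B$ by the indicator of $B\setminus N$. This is a fractional realization of $\mathbf d$, and rounding it gives a graph $G(N)\in\mathcal G(\mathbf d)$.

On $B\setminus S$, the graph $G(N)$ is the complement of $N$. On all other pairs it is determined by $N\cap S$. A sample of $G(N)$ at rate $1-\epsilon'$ can therefore be simulated from $(U,N\cap S)$: take the complement of $U$ on $B\setminus S$, and sample independently elsewhere.

Hence every estimator has average error at least $\mathbb E\sum_{e\in U\setminus S}\min\{q_e,1-q_e\}$. Pairs in $S$ have $q_e\in\{0,1\}$, so including them does not change this sum. Lemma 2 and (9) give
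$$R\ge\kappa'|B|-C\sqrt{p\kappa'|B|}\ge\Phi-C\sqrt{p\Phi}.\qquad\blacksquare$$
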